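# Dynamic Pricing in High-dimensions Without an Eigenvalue Condition Requires Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the pricing model of Javanmard and Nazerzadeh, in which market values depend linearly on $s$ out of $d$ product features and the seller observes only whether each sale occurs. Their efficient policy has regret $O(s\log d\log T)$ if the feature covariance is well conditioned, and $O(\sqrt{T\log d})$ in general. We ask how much computation logarithmic regret requires when the condition is dropped.

An exhaustive policy attains regret $O(s\log(dT))$ for arbitrary features, in time $\exp(O(s\log(dT)))$. Assuming that random planted Label Cover is exponentially hard, we show that this running time is optimal up to polylogarithmic factors in the exponent. This holds even if the seller knows the feature distribution and accepts any regret polynomial in $s\log(dT)$. The transition is abrupt. For every small $\varepsilon>0$ there are markets in which time $\exp(s^{1+\varepsilon})$ yields regret $O(s^{1+\varepsilon})$, while time $\exp(s^{1-\varepsilon})$ forces regret $\exp(s^{\Omega(\varepsilon)})$. The same barrier holds for improper sparse linear regression with Gaussian design.

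## 1 Introduction

A seller who describes products by many features hopes that only a few of them matter. Javanmard and Nazerzadeh [JN19] showed how to profit from this. Their Regularized Maximum Likelihood Pricing (RMLP) policy solves a few convex programs and has regret $O(s\log d\log T/C_{\min}^2)$, where $C_{\min}$ is the least eigenvalue of the feature covariance.

Large feature sets are often nearly collinear, which makes this bound vacuous. The guarantee that remains is $O(\sqrt{T\log d})$ [JN19, Theorem 4.2], and it does not involve $s$.

The eigenvalue condition is not needed statistically, since a seller who tracks every sparse hypothesis gets logarithmic regret without it. That takes time exponential in $s$. Between convex programming and enumeration lies a wide range of running times, such as $d^{\log s}$ or $d^{\sqrt s}$. One might hope that some of them deliver regret polynomial in $s\log(dT)$.

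Our main result, Theorem 5.1, excludes essentially this whole range under an average-case hardness assumption. Below $\exp(s/\mathrm{polylog}(dT))$ operations, no policy has such a guarantee. The policy may take any form and need not estimate the parameter.

The proof rests on a compression step. It rewrites a sparse vector as a public linear image of a sparser vector, while computationally hiding the original. The step reduces sparsity only modestly, which is why its hardness stays nearly exponential in the new sparsity. Iterating it makes a market with $s$ relevant features look like a market with a vast number of unrelated products.

The reduction is unconditional. The lower bound is conditional on Assumption 2.2, which we formulate here and support with a low-degree lower bound. We do not derive that assumption from a more standard one.

### 1.1 Organization

Section 2 gives the model and assumptions. Sections 3 and 4 present the exhaustive policy and its regret. Section 5 states the lower bound, and Section 6 transfers it to regression. The theorems are proved in Section 7, and the supporting statements in the appendix.

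### 1.2 Related Work

**Dynamic Pricing and Learning.** For known noise, Xu and Wang [XW21] remove the eigenvalue condition and obtain regret $O(d\log T)$, which is linear in the dimension. Liu, Paes Leme and Schneider [LLS21] treat noiseless pricing for general hypothesis classes. Recent efficient guarantees that exploit sparsity, such as those of Fan et al. [FHL+26] for unknown noise, still assume a compatibility condition.

**High Dimensional Statistics.** The closest work concerns sparse linear regression.

- *Restricted predictors.* Hardness is known when the output must be sparse [ZWJ14, FKT15, LMW26]. See [GVV24] for connections to lattices, and [ZWJ17] for coordinate-separable penalties.
- *Unrestricted predictors.* Kelner et al. [KKMR24] and Buhai, Ding and Tiegel [BDT24] reduce from negative-spike sparse PCA. They give evidence that efficient learners need about $s^2$ samples.
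- *Algorithms.* For constant $s$ and arbitrary Gaussian designs, [KKMR23] improves on enumeration by a polynomial factor. Chandrasekaran, Meka and Stavropoulos [CMS25] handle supports drawn independently of the design, and ask what time $d^{o(s)}$ can achieve in general.

Compared with [KKMR24, BDT24], and under a different assumption, our bound on samples is exponential in a power of $s$. It also holds up to nearly the running time of enumeration.

**Cryptography.** Lemma 7.2 is a real-valued, information-theoretic distributed point function [GI14, BGIK22]. Its proof combines interpolation along a line [Sha79, BF90] with coset coding against partial exposure [OW84]. Iterating a mildly compressing step is an idea familiar from obfuscation [BV15].

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, and $e_a$ for a standard basis vector. For a string $w\in\mathcal W^V$, the vector $e(w)\in\{0,1\}^{V\times\mathcal W}$ concatenates the vectors $e_{w_k}$, $k\in V$. It has $|V|$ nonzero entries. Logarithms are natural. Constants may depend on the fixed quantities $F$, $W$ and $\bar p$ introduced next.

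## 2 Choice model

In period $t\in[T]$ the seller sees features $x_t\in[-1,1]^d$, drawn independently from a distribution $\mathbb P_X$. She posts a price $p_t\in[0,\bar p]$. The market value is

$$v_t=\theta_0\cdot x_t+z_t,\qquad \|\theta_0\|_0\le s,\quad \|\theta_0\|_1\le W .$$

The noises $z_t$ are independent of the features and of each other, with known distribution function $F$. The seller observes only $y_t=\mathbb I(v_t\ge p_t)$. An intercept can be represented by a constant feature.

### 2.1 Technical assumptions

**Assumption 2.1.** $F$ has a positive, continuously differentiable density $f$. Both $\log F$ and $\log(1-F)$ have strictly negative second derivatives.

Gaussian and logistic noise satisfy this assumption.

In lower bounds, a policy is a randomized Boolean circuit that reads rational features and past sales, and outputs each price as a binary fraction. Its *size* is the total number of gates over the horizon. An algorithm with total running time $S$ gives a circuit of size $S^{O(1)}$.

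Our computational assumption concerns Label Cover. Fix a bipartite graph with sides $U,V$, a left alphabet $[M]$, and a right alphabet $\Gamma$. An *instance* $\pi$ lists a symbol $\pi_j(a,k)\in\Gamma$ for every edge $(j,k)\in U\times V$ and every $a\in[M]$. We compare two distributions.

- *Null:* all symbols are independent and uniform.
- *Planted:* draw a null instance and independent uniform labelings $\sigma\in[M]^U$ and $\tau\in\Gamma^V$. Then overwrite $\pi_j(\sigma_j,k)$ by $\tau_k$ on every edge.

A set $J\subseteq U$ must satisfy

$$\mathrm{ex}(J)=\sum_{k\in V}\big(|N(k)\cap J|-1\big)_+$$

consistency constraints, where $N(k)$ is the neighborhood of $k$. Call the graph *$h$-thin* if $\mathrm{ex}(J)\le4|J|$ whenever $|J|\le h$.

**Assumption 2.2 (Planted Label Cover).** There is a constant $c_*>0$ such that the following holds for all large $h$. Suppose the graph is $h$-thin, $|U|\ge h$, and $M\ge(|\Gamma||U|)^{10}$. Then the acceptance probabilities of any circuit of size at most $2^{c_*h}$ under the planted and null distributions differ by at most $1/\log h$.

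In a null instance, a set $J$ of at most $h$ vertices has at least $M^{|J|/2}$ consistent labelings in expectation. The assumption says that the planted labeling cannot be detected much faster than by examining larger sets. It resembles Goldreich's conjecture on local functions [Gol00], and it is an average-case counterpart of worst-case lower bounds for sparse binary constraint problems [Mar10].

The next proposition gives unconditional evidence. A *row* of $\pi$ is the list $\pi_j(a,\cdot)$.

**Proposition 2.3.** Let the graph and alphabets be as in Assumption 2.2, with $h\ge 2$. Let $\varphi$ be any sum of functions that each depend on at most $h$ rows. Then

$$\big|\mathbb E_{\rm planted}\,\varphi-\mathbb E_{\rm null}\,\varphi\big|\le|U|^{-4}\sqrt{\mathrm{Var}_{\rm null}\,\varphi}.$$

This covers all polynomials of degree $h$ in the bits of the instance. Such bounds are customary evidence for average-case hardness [Hop18], although they do not prove it [HW21].

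### 2.2 Clairvoyant policy and performance metric

Let $\mathrm{rev}(p,u)=p(1-F(p-u))$, and let $g(u)$ be its maximizer over $p\ge0$. We assume $\bar p\ge g(W)$. Define

$$\Delta(p,u)=\mathrm{rev}(g(u),u)-\mathrm{rev}(p,u),\qquad \mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta(p_t,\theta_0\cdot x_t).$$

Say that $p$ is on the *wrong side* for $u$ if $u>0$ and $p\le g(0)$, or if $u<0$ and $p>g(0)$.

**Lemma 2.4.** Under Assumption 2.1, $g$ is well defined and $0<g'<1$. There are constants $C,c>0$ such that:

1. $\Delta(g(u'),u)\le C(u-u')^2$ for $|u|,|u'|\le W$.
2. $\Delta(p,u)\ge cu^2$ if $|u|\le c$ and $p$ is on the wrong side for $u$.

## 3 An Exhaustive Aggregation Pricing (EAP) Policy

Let $\ell_t(u)$ be the negative log-probability of the observed $y_t$ at price $p_t$ when $\theta_0\cdot x_t=u$. By compactness, there are constants $u_W,\ell_W>0$ with $|\ell_t'|\le u_W$ and $\ell_t''\ge\ell_W$ on $[-W,W]$. Put $\alpha=\ell_W/u_W^2$.

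Let $\mathcal N$ be the set of $s$-sparse vectors with entries in $(W/T)\mathbb Z$ and $\ell_1$ norm at most $W$. Then $|\mathcal N|\le(3dT)^s$.

> **EAP policy.** In each period $t$:
> 1. Give each $\theta\in\mathcal N$ a weight proportional to $\exp\big(-\alpha\sum_{t'<t}\ell_{t'}(\theta\cdot x_{t'})\big)$.
> 2. Let $\hat u_t$ be the weighted average of $\theta\cdot x_t$.
> 3. Post $p_t=g(\hat u_t)$.

## 4 Regret analysis

**Theorem 4.1 (Regret Upper Bound).** Under Assumption 2.1, EAP has regret $O(s\log(dT))$ for every feature distribution. It uses $\exp(O(s\log(dT)))$ arithmetic operations and function evaluations.

This theorem serves as the benchmark, and its ingredients are known. They are exponential weights [CL06], their use under sparsity [Ger13], and the exp-concavity of the pricing likelihood [XW21].

## 5 Lower bound on regret

**Theorem 5.1 (Regret Lower Bound).** Suppose Assumptions 2.1 and 2.2 hold. Let $s$ be sufficiently large, and let $Q$ be any prime with

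$$(\log s)^{10}\le Q\le s^{1/20}.$$

There are $d$ and $T$ with $\log(dT)\le Q^5$ for which the following is true. For every policy of size at most $\exp(s/Q^{12})$, there is a market $(\mathbb P_X,\theta_0)$ in which

$$\mathsf{Regret}(T)\ \ge\ s\,\exp\big(Q^{1/15}\big).$$

This holds even if the policy receives a full description of $\mathbb P_X$. The features have mean zero and $C_{\min}\ge T^{-2}$.

We have not optimized the exponents. Taking $Q$ near $(\log s)^{30}$, and then near $s^{\varepsilon/12}$, gives the two statements in the abstract.

**Corollary 5.2.** Under the same assumptions:

1. There is a constant $C$ such that no policy of size $\exp(s/\log^Cs)$ has regret polynomial in $s\log(dT)$, even when $\log(dT)\le\log^Cs$. In particular, no policy of size $(dT)^{s^{1-\varepsilon}}$ does, for any $\varepsilon>0$.
2. Let $0<\varepsilon\le1/2$ and let $s$ be large. For suitable $d,T$, the EAP policy has regret $O(s^{1+\varepsilon})$ using $\exp(s^{1+\varepsilon})$ operations, while every policy of size $\exp(s^{1-\varepsilon})$ has worst-case regret at least $\exp(s^{\varepsilon/200})$.

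The proof of Theorem 5.1, given in Section 7.2, has four steps.

1. Start with $N\gg s$ product types, each with mean value $\pm\eta$ according to a hidden sign. If the signs are unrelated, every policy has regret of order $N$ over a horizon of order $N/\eta^2$.
2. Write each basis vector $e_w$ as a sum of $K$ vectors, none of which reveals $w$ on its own. The $K$ summands must be generated from a common random symbol.
3. Let the left vertices of a Label Cover instance supply the summands. The planted labeling makes them agree on the common symbols. Each left vertex serves many right vertices, so the sparsity drops.
4. Iterate until the sparsity is $s$. If the instances are replaced by null ones, the features become independent of the signs. A policy with low regret therefore detects the planting at some level.

### 5.1 Role of $C_{\min}$

The hard markets satisfy the positive-definiteness assumption of [JN19], with $\log(1/C_{\min})\le2\log T$. By Theorem 4.1, the minimax regret is bounded independently of $C_{\min}$. By Theorem 5.1, a policy that avoids exhaustive search cannot replace the factor $1/C_{\min}^2$ in the RMLP guarantee by any polynomial in $s$ and $\log(dT/C_{\min})$.

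## 6 Sparse linear regression

The barrier is not caused by binary feedback. Consider independent samples with $x\sim\mathsf N(0,\Sigma)$ and $y=\theta_0\cdot x+\mathsf N(0,1)$, rounded to $\lceil e^Q\rceil$ binary places.

**Theorem 6.1.** Suppose Assumption 2.2 holds, and let $s,Q$ be as in Theorem 5.1. There is $d\le e^Q$ with the following property. Consider any estimator $\hat\theta\in\mathbb R^d$ of size at most $\exp(s/Q^{12})$ that is given $\Sigma$ and $n\le s\exp(Q^{1/15})$ samples. For some $\Sigma$ and some $s$-sparse $\theta_0$ with $\theta_0^{\mathsf T}\Sigma\theta_0=1$,

$$\mathbb E\,(\hat\theta-\theta_0)^{\mathsf T}\Sigma(\hat\theta-\theta_0)\ge0.4 .$$

The estimate is allowed to be dense.

## 7 Proof of Theorems

### 7.1 Proof of Theorem 4.1

Since $\ell_t''\ge\alpha(\ell_t')^2$, the function $e^{-\alpha\ell_t}$ is concave on $[-W,W]$. Let

$$Z_t=\sum_{\theta\in\mathcal N}\exp\Big(-\alpha\sum_{t'\le t}\ell_{t'}(\theta\cdot x_{t'})\Big).$$

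Jensen's inequality gives $Z_t/Z_{t-1}\le e^{-\alpha\ell_t(\hat u_t)}$. Rounding $\theta_0$ toward zero gives a point of $\mathcal N$ within $\ell_1$ distance $sW/T$. Keeping only this point in $Z_T$, and writing $u_t=\theta_0\cdot x_t$, we get

$$\sum_t\big(\ell_t(\hat u_t)-\ell_t(u_t)\big)\le\alpha^{-1}\log|\mathcal N|+u_WWs .$$

Given the past and $x_t$, the score $\ell_t'(u_t)$ has mean zero. So the $t$-th summand has conditional mean at least $\frac{\ell_W}2(\hat u_t-u_t)^2$. Lemma 2.4(1) now gives the regret bound. The operation count follows from the size of $\mathcal N$. ∎

### 7.2 Proof of Theorem 5.1

We use two lemmas, proved in Appendix B.

**Lemma 7.1 (Thin graphs).** Let $R'\ge R\ge K\ge2$. There is a bipartite graph with $|U|=R$ and $|V|=R'$, in which every right vertex has $K$ neighbors, that is $h$-thin for all $h\le R^3/(16K^4R'^2)$.

**Lemma 7.2 (Sharing a basis vector).** Let $Q$ be a large prime, $1\le r\le Q/3$, $K=Q^2$ and $\mathcal W=\mathbb F_Q^r$. There are a set $\Gamma$ of size $Q^{11r}$, maps $\Phi_\kappa:\Gamma\to\mathbb Q^{\mathcal W}$, and permutations $\rho_{\kappa,w}$ of $\Gamma$, for $\kappa\in[K]$ and $w\in\mathcal W$, with the following property. For every $w$ and for $\tau$ uniform on $\Gamma$,

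$$\mathbb P\Big(\sum_{\kappa=1}^K\Phi_\kappa\big(\rho_{\kappa,w}(\tau)\big)=e_w\Big)\ge1-Q^{2-r}.$$

The entries of the $\Phi_\kappa$ have absolute value at most $e^{Q^3}$ and a common denominator at most $e^{Q^3}$.

**The compression step.** Take a graph with right degree $K$, and order the neighbors of each right vertex. Given an instance $\pi$ and a string $w\in\mathcal W^V$, define a matrix $\mathsf B(\pi,w)$ with rows indexed by $V\times\mathcal W$ and columns by $U\times[M]$. In column $(j,a)$, the block of rows belonging to $k\in V$ is

$$\Phi_\kappa\big(\rho_{\kappa,w_k}(\pi_j(a,k))\big)\quad\text{if $j$ is the $\kappa$-th neighbor of $k$},$$

and it is zero if $j\notin N(k)$. This matrix has two properties.

**(P1)** If $\pi$ is planted with left labeling $\sigma$, then $\mathsf B(\pi,w)\,e(\sigma)=e(w)$ with probability at least $1-|V|Q^{2-r}$.

Indeed, block $k$ of the product is $\sum_\kappa\Phi_\kappa(\rho_{\kappa,w_k}(\tau_k))$. Apply Lemma 7.2 and a union bound over $k$.

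**(P2)** If $\pi$ is null, the law of $\mathsf B(\pi,w)$ does not depend on $w$.

This holds because permuting independent uniform symbols leaves them independent and uniform.

**Parameters.** All estimates below are for large $s$, and hence large $Q$. Set

$$L=\Big\lfloor\frac{\log Q}6\Big\rfloor,\qquad h=\Big\lfloor\frac s{Q^{11}}\Big\rfloor,\qquad r_i=120^i\lceil Q^{1/10}\rceil\quad(0\le i\le L).$$

Define $n_L=0$ and $n_{i-1}=n_i+1+\lfloor n_i/2\rfloor$. Put $R_i=sQ^{n_i}$ and $N=R_0$. Thus $R_L=s$.

Induction gives $1.5^L-1\le n_0\le2\cdot1.5^L$. We also have $1/15<(\log1.5)/6<1/10$, $(\log120)/6<0.8$, and $\log s\le Q^{1/10}$. Therefore

$$s\exp(2Q^{1/15})\le N\le Q^{r_0-3},\qquad r_L\le2Q^{0.9}\le Q/3.\tag{1}$$

Level $i\in[L]$ uses Lemma 7.2 with $r=r_{i-1}$, the graph of Lemma 7.1 with $|U|=R_i$ and $|V|=R_{i-1}$, and the left alphabet $\mathbb F_Q^{r_i}$.

Assumption 2.2 applies at every level. First, $3n_i-2n_{i-1}\ge-2$, so

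$$\frac{R_i^3}{16K^4R_{i-1}^2}\ge\frac s{16Q^{10}}\ge h$$

and the graph is $h$-thin. Second, $h\le|U|\le Q^{r_{i-1}}$, so $M=Q^{120r_{i-1}}\ge(|\Gamma||U|)^{10}$.

**The markets.** Draw $b\in\{\pm1\}^N$ uniformly. Let $w_0\in(\mathbb F_Q^{r_0})^N$ have $k$-th entry $(b_k,\dots,b_k)$. Fix a matrix $G$ with entries in $\{0,\pm1\}$ such that $Ge(w_0)=b$ for every $b$.

For $0\le i\le L$, experiment $\mathsf E_i$ draws independent instances $\pi_1,\dots,\pi_L$ as follows.

- For $l\le i$, the instance $\pi_l$ is planted. Its left labeling is called $w_l$, and $B_l=\mathsf B(\pi_l,w_{l-1})$.
- For $l>i$, the instance $\pi_l$ is null, and $B_l=\mathsf B(\pi_l,0)$.

Set

$$A=GB_1\cdots B_L\in\mathbb Q^{N\times d},\qquad d=sQ^{r_L}.$$

By (1), all matrix dimensions are at most $e^Q$. So the entries of $A$ are bounded in absolute value by $(e^{Q+Q^3})^L\le\Lambda:=2^{Q^4}$. They also have a fixed common denominator at most $\Lambda$. Put

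$$\eta=\frac W{s\Lambda},\qquad T=\Big\lfloor\frac{c_0N}{\eta^2}\Big\rfloor,$$

where $c_0$ is a small constant chosen below. Then $\log(dT)\le Q^5$.

The experiment gives $A$ to the policy and runs it for $T$ periods. In period $t$ it draws a uniform type $I_t\in[N]$ and a uniform sign $\xi_t$, and sets

$$x_t=\xi_tA_{I_t}/\Lambda,\qquad v_t=\eta\,\xi_tb_{I_t}+z_t,\tag{2}$$

where $A_k$ is row $k$ of $A$. Finally it picks a uniform period $t^*$. It *accepts* if $p_{t^*}$ is not on the wrong side for $\eta\xi_{t^*}b_{I_{t^*}}$. Let $q_i$ be the acceptance probability of $\mathsf E_i$.

**The null experiment.** In $\mathsf E_0$, the matrix $A$ is independent of $b$. Fix a period $t$ and a type $k$. Condition on $A$, the policy's coins, the signs other than $b_k$, the sign $\xi_t$, and the event $I_t=k$. Compare the laws of the earlier history under $b_k=1$ and $b_k=-1$.

Only periods of type $k$ contribute to their Kullback–Leibler divergence. In such a period the two sale probabilities are $1-F(p\mp\eta)$, for some $p\in[0,\bar p]$. They are bounded away from $0$ and $1$, and differ by $O(\eta)$. By the chain rule, the divergence is $O(\eta^2T/N)=O(c_0)$.

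For small $c_0$, Pinsker's inequality bounds the total variation distance by $0.1$. Pricing on the correct side amounts to guessing $b_k$. Hence

$$q_0\le0.55.\tag{3}$$

**Consecutive experiments.** Fix $i\in[L]$. Given a level-$i$ instance $\pi$, generate $b$ and all other levels as in $\mathsf E_i$. Set $B_i=\mathsf B(\pi,w_{i-1})$ and run the market.

If $\pi$ is planted, this is exactly $\mathsf E_i$, because that experiment never uses $w_i$. If $\pi$ is null, property (P2) shows that the outcome has the same law as in $\mathsf E_{i-1}$.

All the randomness other than $\pi$ is independent of $\pi$. By averaging, it can be fixed without reducing the distinguishing advantage. This fixes every valuation $v_t$ in (2).

A binary fraction can be compared exactly with a fixed real number by a circuit of size linear in its number of digits. This handles both the sales and the final comparison with $g(0)$. The graphs, the maps $\Phi_\kappa$ and the permutations can be hard-wired. The resulting circuit has size

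$$O\big(\exp(s/Q^{12})\big)+\exp(O(Q^5))\le2^{c_*h},$$

where we used $h\ge Q^9$. Assumption 2.2 gives $|q_i-q_{i-1}|\le1/\log h$.

Since $L\le(\log s)/120$ and $h\ge s^{0.4}$, summing over $i$ and using (3) gives

$$q_L\le0.55+1/48.\tag{4}$$

**The planted experiment is a sparse market.** In $\mathsf E_L$, let $\mathcal V$ be the event that $B_le(w_l)=e(w_{l-1})$ for every $l$. This event is determined before the first period. By (P1) and (1), $\mathbb P(\mathcal V^c)\le L/Q=o(1)$. On $\mathcal V$,

$$Ae(w_L)=Ge(w_0)=b.$$

Let $\theta_0=(W/s)\,e(w_L)$. This vector is $s$-sparse and has $\ell_1$ norm $W$. On $\mathcal V$ it satisfies $\theta_0\cdot x_t=\eta\xi_tb_{I_t}$. So, given the construction, (2) is a market of Section 2 with mean-zero features.

By (4), with probability at least $0.4$ the event $\mathcal V$ holds and $p_{t^*}$ is on the wrong side. By Lemma 2.4(2), some realization in $\mathcal V$ therefore has

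$$\mathsf{Regret}(T)\ge0.4\,c\,\eta^2T=\Omega(N).$$

Finally, modify this market by replacing each feature vector, independently with probability $T^{-2}$, by a uniform point of $\{\pm1\}^d$. The mean stays zero, and now $C_{\min}\ge T^{-2}$. With probability at least $1/2$ no replacement occurs, and conditionally on this event the process is unchanged. Since $\Delta\ge0$, the regret is still $\Omega(N)$. By (1), it exceeds $s\exp(Q^{1/15})$. ∎

### 7.3 Proof of Theorem 6.1

Generate $A$ and $b$ as in $\mathsf E_i$, and set $\Sigma=A^{\mathsf T}A/N$. Replace the market by $n$ samples

$$x=A^{\mathsf T}\chi/\sqrt N,\qquad y=b\cdot\chi/\sqrt N+z,\qquad \chi\sim\mathsf N(0,I_N),\quad z\sim\mathsf N(0,1).$$

Accept if $b_k(A\hat\theta)_k>0$ for a uniform $k\in[N]$.

In $\mathsf E_0$, flipping $b_k$ changes the law of the $n$ pairs $(\chi,y)$ by divergence $2n/N=o(1)$. So $q_0\le1/2+o(1)$.

For the comparison of consecutive experiments, hard-wire the Gaussian draws to $\exp(O(Q^5))$ digits. Each coordinate of $x$ is identically zero or has variance at least $e^{-Q^5}$. So the rounded samples are reproduced exactly, except with probability $o(1/L)$. The circuit has size $\exp(s/Q^{12}+O(Q^5))\le 2^{c_*h}$, and (4) follows as before.

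On $\mathcal V$, take $\theta_0=e(w_L)$. Then $y=\theta_0\cdot x+z$ and $\theta_0^{\mathsf T}\Sigma\theta_0=1$. The prediction error equals $\|A\hat\theta-b\|_2^2/N$, which is at least the fraction of indices with $b_k(A\hat\theta)_k\le0$. For some realization in $\mathcal V$, this fraction has mean at least $0.4$. ∎

## 8 Conclusion

Under Assumption 2.2, the eigenvalue condition in high-dimensional pricing is what makes logarithmic regret computationally attainable. Without it, the computation needed for any regret polynomial in $s\log(dT)$ is exponential in $s$, up to polylogarithmic factors in the exponent.

Two questions remain. Our regret bound grows faster than every power of $\log T$ but more slowly than every power of $T$, so it does not decide whether efficient policies can beat $\sqrt T$ when $s=T^{o(1)}$. It would also be valuable to obtain the same running-time barrier from an established cryptographic assumption.

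## Appendix A. Proof of Proposition 2.3

Under the null distribution the rows are independent. Let $\mathcal L_0$ be the density of the $|U|$ planted rows with respect to independent uniform rows. Write its Efron–Stein decomposition as $\mathcal L_0=\sum_{J\subseteq U}\mathcal L_J$.

The planted rows in $J$ are uniform on a set of null probability $|\Gamma|^{-\mathrm{ex}(J)}$. Their density therefore has squared norm $|\Gamma|^{\mathrm{ex}(J)}$. Since $\mathcal L_J$ is an orthogonal component of that density, $\|\mathcal L_J\|^2\le|\Gamma|^{\mathrm{ex}(J)}$.

The likelihood ratio of the whole instance is the average over $\sigma$ of $\mathcal L_0$, evaluated on the rows $(j,\sigma_j)$. For each $J$ and each of the $M^{|J|}$ choices of one row per vertex of $J$, it has the component $M^{-|J|}\mathcal L_J$. These components are mutually orthogonal. The nonconstant ones that involve at most $h$ rows have total squared norm at most

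$$\sum_{1\le|J|\le h}M^{-|J|}|\Gamma|^{4|J|}\le\sum_{m\ge1}\Big(\frac{|U||\Gamma|^4}M\Big)^m\le|U|^{-8}.$$

The function $\varphi-\mathbb E_{\rm null}\varphi$ is orthogonal to all other components. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B. Proof of Technical Lemmas

### B.1 Proof of Lemma 2.4

The hazard rate $\lambda=f/(1-F)$ is positive and has $\lambda'>0$. We have

$$\partial_p\mathrm{rev}(p,u)=(1-F(p-u))\big(1-p\lambda(p-u)\big),$$

and $p\lambda(p-u)$ increases strictly from $0$ to $\infty$ on $p\ge0$. So revenue increases up to a unique maximizer $g(u)$ and then decreases. At the maximizer,

$$g'=\frac{p\lambda'}{\lambda+p\lambda'}\in(0,1),\qquad\partial_p^2\mathrm{rev}=-(1-F)(\lambda+p\lambda')<0.$$

Part 1 follows from Taylor's theorem, since $\partial_p^2\mathrm{rev}$ is bounded on compact sets.

For part 2, unimodality gives $\Delta(p,u)\ge\Delta(g(0),u)$ when $p$ is on the wrong side. For small $|u|$, the right-hand side is at least a constant times $(g(u)-g(0))^2$. Since $g'(0)>0$, the claim follows. ∎

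### B.2 Proof of Lemma 7.1

Split $U$ into $K$ parts, each of size at least $R/(2K)$. Let every right vertex choose one uniform neighbor in each part, independently.

Fix $J$ of size $m$, where $1\le m\le R^3/(16K^4R'^2)$. The count $X_k=|N(k)\cap J|$ is a sum of independent indicators with total mean at most $\mu=2Km/R$. Hence $\mathbb P(X_k\ge a)\le\mu^a/a!$.

Let $\zeta=\sqrt{R/m}$. The bound on $m$ gives $\zeta\mu\le1$ and $R'\zeta\mu^2\le m$. Therefore

$$\mathbb E\,\zeta^{(X_k-1)_+}\le1+\sum_{a\ge2}\frac{\zeta^{a-1}\mu^a}{a!}\le1+\zeta\mu^2,$$

and by independence $\mathbb E\,\zeta^{\mathrm{ex}(J)}\le e^m$. Markov's inequality gives

$$\mathbb P\big(\mathrm{ex}(J)>4m\big)\le e^m(m/R)^{2m}.$$

There are at most $(eR/m)^m$ sets of size $m$, and $m/R\le1/256$. The total failure probability is at most $\sum_{m\ge1}(e^2/256)^m<1$. ∎

### B.3 Proof of Lemma 7.2

Identify $\mathbb F_Q$ with $\{0,\dots,Q-1\}$. Let

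$$\Gamma=\mathbb F_Q^r\times\{0,\dots,Q^5-1\}^{2r},$$

and write its elements as $\tau=(\nu,\omega)$.

**Encoding.** Given $w$ and $\nu$, take the polynomial over $\mathbb F_Q$ of degree less than $2r$ whose values are $\nu$ at $1,\dots,r$ and $w$ at $2r+1,\dots,3r$. These points are distinct because $3r\le Q$. Let $c\in\{0,\dots,Q-1\}^{2r}$ list its values at $1,\dots,2r$.

The vector $c$ determines the polynomial, so $w=\mathrm{Dec}(c)$ for a fixed function $\mathrm{Dec}$. For fixed $w$ and uniform $\nu$, any $r$ coordinates of $c$ are independent and uniform. This is because those coordinates and $w$ together also determine the polynomial.

Define the shares over the integers by

$$\beta_\kappa(w,\tau)=\omega+\kappa c,\qquad\kappa\in[K].$$

**Reconstruction.** For $w'\in\mathcal W$, define the real polynomial

$$P_{w'}(X)=\sum_{c':\,\mathrm{Dec}(c')=w'}\ \prod_{l=1}^{2r}\ \prod_{\substack{0\le a<Q\\ a\ne c'_l}}\frac{X_l-a}{c'_l-a},$$

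and let $P=(P_{w'})_{w'\in\mathcal W}$. Then $P(c)=e_w$, and $P$ has degree at most $2r(Q-1)\le K-1$.

Apply Lagrange interpolation to $y\mapsto P(c+y\omega)$ with nodes $y=1/\kappa$, and evaluate at $y=0$. For every $\tau$, this gives

$$e_w=\sum_{\kappa=1}^K\gamma_\kappa\,P\Big(\frac{\beta_\kappa(w,\tau)}\kappa\Big),\qquad\gamma_\kappa=\prod_{\kappa'\ne\kappa}\frac\kappa{\kappa-\kappa'}.\tag{5}$$

**The law of one share.** Call a coordinate of a share *exposed* if its value lies outside $[Q^3,Q^5)$. We have $0\le\kappa c_l<Q^3$. So, given $c$, coordinate $l$ takes each value in this interval with probability exactly $Q^{-5}$.

The coordinates are thus exposed independently, each with probability $Q^{-2}$. More than $r$ of them are exposed with probability at most $2^{2r}Q^{-2r}\le Q^{-r}$.

Let $\beta$ be an integer vector whose set $S$ of exposed coordinates has size at most $r$. Then

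$$\mathbb P\big(\beta_\kappa(w,\tau)=\beta\big)=Q^{-5(2r-|S|)}\;\mathbb P\big(\omega_S+\kappa c_S=\beta_S\big).$$

The vector $c_S$ is uniform, so this probability does not depend on $w$. In particular, the sets $\{\tau:\beta_\kappa(w,\tau)=\beta\}$ and $\{\tau:\beta_\kappa(0,\tau)=\beta\}$ have the same size.

Match these two sets bijectively for each such $\beta$, and extend the matching to a permutation $\rho_{\kappa,w}$ of $\Gamma$. Then

$$\beta_\kappa\big(0,\rho_{\kappa,w}(\tau)\big)=\beta_\kappa(w,\tau)\tag{6}$$

with probability at least $1-Q^{-r}$. Define

$$\Phi_\kappa(\tau)=\gamma_\kappa\,P\big(\beta_\kappa(0,\tau)/\kappa\big).$$

With probability at least $1-KQ^{-r}=1-Q^{2-r}$, equation (6) holds for all $\kappa$. In that case (5) is the required identity.

**Size of the entries.** The arguments of $P$ lie in $[0,2Q^5]^{2r}$, so $|P_{w'}|\le(2Q^6)^K$ there. Also $|\gamma_\kappa|\le K^K$. The entries are therefore at most $(2Q^8)^{Q^2}\le e^{Q^3}$ in absolute value.

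For the denominators, note that $\gamma_\kappa=\pm\kappa^{K-1}/((\kappa-1)!\,(K-\kappa)!)$. For integer $\beta$, the number $((Q-1)!)^{2r}\kappa^{K-1}P_{w'}(\beta/\kappa)$ is an integer. So $(K-1)!\,((Q-1)!)^{2r}\le e^{Q^3}$ is a common denominator. ∎
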